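# THE OPTIMAL DETERMINISTIC RATE FOR EVERY FINITE SYSTEM OF NONEXPANSIVE MAPPINGS WITH SCALAR LINEAR COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite systems of linear equations, with real scalar coefficients, in the arguments and values of $n$ unrelated nonexpansive mappings of a separable infinite-dimensional Hilbert space. Assuming that a solution lies in the unit ball, we ask what residual a deterministic method can guarantee after $N$ evaluations of each mapping. For every system, this residual either decays at least geometrically or has exact order $N^{-\theta}$, with constants depending on the system. The exponent $\theta$ is determined by semidefinite programs attached to the system and its adjoint, and its possible values are exactly the rational numbers in $[0,1]$. We also characterize the systems for which some deterministic Borel method converges to a solution whenever one exists. The results are applied to general systems of variational inequalities with equilibrium and fixed point constraints.

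*Mathematics subject classification:* 47H09, 47J25, 65J15, 68Q25, 90C22.

*Key words:* Nonexpansive mapping, Common solution, Oracle complexity, Viscosity approximation, System of variational inequalities.

## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space. A nonexpansive mapping is a 1-Lipschitz mapping, and $P_\Omega$ is the nearest point mapping of a nonempty closed convex set $\Omega$. An operator $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) when $I-2\alpha A$ is nonexpansive. A mapping $J$ is firmly nonexpansive when $2J-I$ is nonexpansive.

In 2008, Ceng, Wang and Yao [6] studied a general system of variational inequalities whose fixed point form is

$$x=P_\Omega(y-\nu Ay),\qquad y=P_\Omega(x-\mu Bx), \tag{1.1}$$

where $A$ is $\alpha$-ism and $B$ is $\beta$-ism. Yazdi and Hashemi Sababe [23] required in addition that $x$ solve an equilibrium problem and be fixed by countably many nonexpansive mappings. In terms of the equilibrium resolvent $Q_r$ of [7] and the $W$-mapping of [21], these requirements read

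$$x=Q_rx,\qquad x=Wx. \tag{1.2}$$

For $\nu<2\alpha$ and $\mu<2\beta$, they proved strong convergence of an implicit variant of the viscosity method [14], and tested its speed on examples. Rates for schemes of this kind are studied in [26].

Such combinations of problems are usually treated one at a time. Two questions underlie this work: which combinations can be solved at all, and how fast can a given one be solved?

For the single equation $x=Tx$ the answers are known. Halpern's iteration [9] has residual $O(1/N)$ [13, 19], and Park and Ryu [17] proved its exact optimality among deterministic methods. Recent work treats Lipschitz mappings [5], higher-order oracles [10] and finite sums [25]. Each of these results concerns one prescribed type of equation.

In this paper we answer both questions for all problems of the form

$$\text{find } z,w\in H^n \text{ such that } Fz+Gw=0 \text{ and } w_j=T_jz_j\quad(1\le j\le n). \tag{1.3}$$

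Here $F,G$ are known real matrices with any number of rows, and $T_1,\dots,T_n$ are arbitrary nonexpansive mappings, accessible through evaluations. Linear substitutions bring firmly nonexpansive mappings and ism operators into this form. In particular, (1.1)–(1.2) is an instance of (1.3).

Theorem 3.1 shows that the optimal deterministic rate is either at least geometric or of exact order $N^{-\theta}$, and gives a formula for it. Example 5.2 completes the proof that the possible exponents are exactly the rationals in $[0,1]$. Theorem 3.2 decides when a convergent deterministic Borel method exists. The two questions have different answers: some systems admit a polynomial residual rate but no such convergent method.

Our positive results also apply when some mappings coincide or have additional structure. The negative results let the $T_j$ vary independently over all nonexpansive mappings.

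Several tools come from earlier work. Gram matrices are used as in performance estimation [18], and the lower bound uses the resisting oracle technique of [15, 17]. Lemma 3.2 adapts the gain scheduling idea of Packard [16] and Apkarian and Gahinet [3], in which a second copy of an unknown operator reconciles primal and dual multipliers. Control theory has been used to analyze and design linearly convergent algorithms in [12, 20]. The last stage of our method is related to recursive regularization [1] and to the dual Halpern iteration [24].

## 2. Preliminaries

For $d\in[0,\infty)^n$ put $\|z\|_d^2=\sum_jd_j\|z_j\|^2$. Operations on weights are componentwise, and real matrices act on tuples of vectors in the natural way. If $d>0$, the norm of a matrix $M$ for $\|\cdot\|_d$ equals that of $M^{\mathsf T}$ for $\|\cdot\|_{1/d}$.

**Definition 2.1.** A *system* is a linear subspace $V\subset\mathbb R^n\times\mathbb R^n$. For a Hilbert space $X$, let $V_X$ consist of the $\xi=(z,w)\in X^n\times X^n$ that satisfy the linear equations of $V$. The *adjoint system* is

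$$V^*=\Big\{(s,p):\ \sum_js_jw_j=\sum_jp_jz_j\ \text{ for all }(z,w)\in V\Big\}.$$

We have $V^{**}=V$, and the adjoint of $\{z=Mw\}$ is $\{s=M^{\mathsf T}p\}$. Quadratic inequalities pass from scalars to Hilbert spaces by expansion in an orthonormal basis.

The *data* are nonexpansive mappings $T_j:H\to H$. Write $Tz=(T_jz_j)_j$ and

$$r(\xi)=w-Tz,\qquad \Gamma=\{\xi\in V_H:r(\xi)=0\}.$$

**Definition 2.2.** In each round, a *method* chooses $z\in H^n$ as an arbitrary deterministic function of the earlier answers, and receives $Tz$. After $N$ rounds it returns a point $\xi_N\in V_H$, of any norm. Set

$$E_N(V)=\inf_{\text{methods}}\ \sup\big\{\|r(\xi_N)\|:\ \Gamma\text{ contains a point of norm at most }1\big\}.$$

A *Borel method* runs indefinitely, and its queries and iterates are Borel functions of the earlier answers.

Let $K=\mathbb R^{2n}$. For $\delta\ge0$, define the *losses* and their weighted sums by

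$$\ell_j^\delta(\xi)=(1+\delta)\|z_j\|^2-\|w_j\|^2,\qquad \Phi_d^\delta=\sum_jd_j\ell_j^\delta.$$

**Definition 2.3.** A vector $\xi\in V_K$ is *$\delta$-admissible* if $\ell_i^\delta(\xi)\ge0$ for all $i$. *Admissible* means $0$-admissible. Put

$$\sigma_j(\delta)=\max\{\ell_j^\delta(\xi):\ \xi\text{ is }\delta\text{-admissible},\ \|\xi\|\le1\}.$$

The index $j$ is *active* if $z_j\ne0$ for some admissible vector, and *slack* if $\sigma_j(0)>0$. The sets of active and slack indices are $\mathcal A\supset\mathcal S$. The same objects for $V^*$ are $\sigma_j^*,\mathcal A^*,\mathcal S^*$. Finally,

$$\gamma(\delta)=\max_j\sqrt{\sigma_j(\delta)\,\sigma_j^*(\delta)}. \tag{2.1}$$

Each $\sigma_j(\delta)$ is the value of a semidefinite program in the Gram matrix of $\xi$. It is nondecreasing in $\delta$ and, by compactness, continuous at $0$.

Any $2n$ vectors embed isometrically in $K$. Hence an orthogonal sum of elements of $V_K$ can be regarded as an element of $V_K$. Losses and squared norms add under this operation.

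**Lemma 2.1 ([4, 8]).** *Sets defined by first-order formulas over the ordered real field are semialgebraic, and sentences with rational coefficients are decidable. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic at $0$ to $c\delta^\theta$, with $c\neq0$ and $\theta\in\mathbb Q$.*

**Lemma 2.2 ([13]).** *Let $F$ be a nonexpansive mapping of a Hilbert space with a fixed point $\hat x$, and let $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Fx_k$. Then $\|x_k-\hat x\|\le\|x_0-\hat x\|$ and $\|x_k-Fx_k\|\le2\|x_0-\hat x\|/(k+1)$.*

**Lemma 2.3 ([2]).** *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_kv_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup v_k\le0$. Then $a_k\to0$.*

**Lemma 2.4 ([11, Theorem 27.1]).** *In the Polish space of trees on $\mathbb N$, the set of trees with an infinite branch is complete analytic, and hence not Borel.*

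Below, $c$ and $C$ are positive constants depending only on $V$, and $\asymp$ denotes equality up to such constants.

## 3. Main Results

**Theorem 3.1.** *Let $V$ be any system.*

(i) *If $\mathcal A\cap\mathcal A^*=\emptyset$, then $E_N(V)\le Ce^{-cN}$.*

(ii) *Otherwise there is a rational $\theta\in[0,1]$ such that $\gamma(\delta)\asymp\delta^\theta$ on $(0,1]$, and*

$$\tfrac1{15}\,\gamma(1/N)\le E_N(V)\le C\,\gamma(1/N)\qquad(N\ge1). \tag{3.1}$$

*Thus $E_N(V)\asymp N^{-\theta}$. Moreover, $\theta=0$ if and only if $\mathcal S\cap\mathcal S^*\ne\emptyset$.*

*The upper bounds are attained by methods that form only linear combinations, with coefficients depending on $V$ and $N$. The lower bound already holds for affine data.*

**Theorem 3.2.** *For any system $V$, the following are equivalent:*

(a) *$\mathcal S\cap\mathcal A^*=\emptyset$;*

(b) *some Borel method converges strongly to a point of $\Gamma$ whenever $\Gamma\neq\emptyset$;*

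(c) *some Borel method converges weakly to a point of $\Gamma$ whenever $\Gamma\ne\emptyset$.*

*If $\mathcal S=\emptyset$, then $\Gamma$ is closed and convex, and there are $\alpha_k\in(0,\frac12]$ and $\lambda_k\in(0,\frac12]^n$, depending only on $V$, with the following property. If $\Gamma\neq\emptyset$, $f$ is a contraction of $V_H$ and $\xi_0\in V_H$, then*

$$\xi_{k+1}=\alpha_kf(\xi_k)+(1-\alpha_k)P_{V_H}\big(\xi_k-(0,\lambda_kr(\xi_k))\big) \tag{3.2}$$

*converges strongly to the point $q=P_\Gamma f(q)$.*

The proofs rest on five lemmas.

**Lemma 3.1.** *Let $\delta\ge0$, $t\in[0,\infty)^n$ and $\eta>\sum_jt_j\sigma_j(\delta)$. There is $d\ge t$ such that $\Phi_d^\delta(\xi)<\eta\|\xi\|^2$ for $0\ne\xi\in V$. If $0$ is the only $\delta$-admissible vector, the conclusion holds with $\eta=0$.*

*Proof.* We may assume $V\ne\{0\}$. The set $X=\{(\ell_j^\delta(\xi))_j:\xi\in V_K,\ \|\xi\|=1\}$ is compact, and orthogonal sums show that it is convex. The minimax theorem [22] gives

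$$\inf_{d\ge t}\max_{y\in X}d\cdot y=\max_{y\in X}\inf_{d\ge t}d\cdot y.$$

The inner infimum on the right is $t\cdot y\le\sum_jt_j\sigma_j(\delta)$ if $y\ge0$, and is $-\infty$ otherwise. Both assertions follow. □

Our method uses two copies of every mapping. Bold letters denote elements of $H^{2n}$, and $\bar z=(z,z)$ for $z\in H^n$. Define the seminorm

$$D(\mathbf z,\mathbf w)=\operatorname{dist}\big((z',w'),V_H\big),$$

where $z',w'$ consist of the first $n$ components of $\mathbf z,\mathbf w$.

**Lemma 3.2.** *Let $\delta>0$, $g>0$ and $g\ge\gamma(\delta)$. There are $a\in(0,\infty)^{2n}$ and a real $2n\times2n$ matrix $M$ such that*

$$(1+\delta)\|M\mathbf w-\bar z\|_a^2+D(M\mathbf w,\mathbf w)^2\le\|\mathbf w-\bar w\|_a^2+4n^2g^2\|\xi\|^2 \tag{3.3}$$

*for all $\mathbf w\in H^{2n}$ and all $\xi=(z,w)\in V_H$.*

*Proof.* It suffices to treat scalars. We omit $\delta$ from the notation. By (2.1), there are $t_j>0$ with $t_j\sigma_j^*\le1$ and $\sigma_j\le g^2t_j$. Lemma 3.1 gives $d^*\ge t/(2n)$ and $d\ge3n/t$ such that

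$$\Phi_{d^*}<\|\cdot\|^2\ \text{ on }V^*\setminus\{0\},\qquad \Phi_d<4n^2g^2\|\cdot\|^2\ \text{ on }V\setminus\{0\}. \tag{3.4}$$

Put $b=1/((1+\delta)d^*)$. Then $b\le2n/t<d$, so $a=(b,d-b)$ is positive.

Let $\Lambda$ be the diagonal matrix of the form $-\Phi_b$ on $\mathbb R^{2n}$. Let the columns of $Y$ be an orthonormal basis of $V^\perp=\{(-p,s):(s,p)\in V^*\}$. For $y=(-p,s)$ we have $y^{\mathsf T}\Lambda^{-1}y=\Phi_{d^*}(s,p)$. Hence $I-Y^{\mathsf T}\Lambda^{-1}Y$ is positive definite. Comparing the two Schur complements of

$$\begin{pmatrix}\Lambda&Y\\Y^{\mathsf T}&I\end{pmatrix}$$

shows that $\Lambda-YY^{\mathsf T}$ has the same inertia as $\Lambda$. Therefore the form $\Phi_b+\operatorname{dist}(\cdot,V)^2$ has signature $(n,n)$.

On $\mathbb R^{2n}\times\mathbb R^{2n}\times V$ consider

$$\Psi(\xi',\xi'',\xi)=\Phi_b(\xi'-\xi)+\operatorname{dist}(\xi'-\xi,V)^2+\Phi_{d-b}(\xi''-\xi)-4n^2g^2\|\xi\|^2.$$

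In the variables $\xi'-\xi$, $\xi''-\xi$, $\xi$, we see that $\Psi$ is nondegenerate and has $2n+\dim V$ negative squares. By (3.4), it is negative definite on $\{0\}\times\{0\}\times V$. The $\Psi$-orthogonal complement of this subspace therefore contains a negative definite subspace of dimension $2n$. The sum of these two subspaces is negative definite and has the form $U\times V$, with $\dim U=2n$.

Write the elements $(\xi',\xi'')$ of $U$ as $(\mathbf z,\mathbf w)$. If $\mathbf w=0$ and $\xi=0$, then $0\ge\Psi\ge\|\mathbf z\|_a^2$, so $\mathbf z=0$. Thus $U=\{\mathbf z=M\mathbf w\}$ for a matrix $M$. The inequality $\Psi\le0$ on $U\times V$ is (3.3). □

For $J\subset\{1,\dots,n\}$ put $V^J=\{(z,w)\in V:w_i=0\text{ for }i\notin J\}$.

**Lemma 3.3.**

(i) *Suppose that $\xi\in V_K$ and $\ell_i^0(\xi)\ge0$ for all $i\notin\mathcal S$. Then $\ell_i^0(\xi)=0$ for $i\notin\mathcal S$, and $z_i=w_i=0$ for $i\notin\mathcal A$.*

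(ii) *Suppose that $s_i,p_i\in K$ $(i\in J)$ satisfy $\|p_i\|\le\|s_i\|$, and that $\sum_{i\in J}(w_is_i-z_ip_i)=0$ on $V^J$. Then every $j\in J$ with $s_j\ne0$ belongs to $\mathcal A^*$.*

*Proof.* (i) By taking orthogonal sums, we find an admissible vector whose losses are positive at all indices of $\mathcal S$. The orthogonal sum of $\xi$ and a large multiple of this vector is admissible. The conclusions now follow from the definitions of $\mathcal S$ and $\mathcal A$.

(ii) The given sum is a linear map from $V$ to $K$ that vanishes on the common kernel of the functionals $w_i$, $i\notin J$. It thus equals $-\sum_{i\notin J}w_is_i$ for suitable $s_i\in K$. Setting $p_i=0$ for $i\notin J$ gives an admissible vector of $V^*$. □

**Lemma 3.4.** *If $\mathcal A\cap\mathcal A^*=\emptyset$, then $\mathcal A=\mathcal S$, and $\gamma(\delta)=0$ for all small $\delta$.*

*Proof.* Suppose that $\mathcal A\ne\mathcal S$. The convex cone $\{(\ell_i^0(\xi))_{i\in\mathcal A}:\xi\in(V^{\mathcal A})_K\}$ then misses the open positive orthant. By separation, there is a nonzero $d\ge0$, supported on $\mathcal A$, with $\Phi_d^0\le0$ on $V^{\mathcal A}$.

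Choose $j$ with $d_j>0$ and an admissible $(\hat z,\hat w)$ with $\hat z_j\ne0$. This vector lies in $(V^{\mathcal A})_K$ and has nonnegative losses. Hence $d_i\|\hat z_i\|=d_i\|\hat w_i\|$ for all $i$, and its scalar coordinates lie in the kernel of the semidefinite form $\Phi_d^0$ on $V^{\mathcal A}$. This means that

$$\sum_id_i(w_i\hat w_i-z_i\hat z_i)=0\quad\text{on }V^{\mathcal A}.$$

Lemma 3.3(ii) gives $j\in\mathcal A^*$, a contradiction. So $\mathcal A=\mathcal S$.

Project $V$ onto the coordinates outside $\mathcal A$. By Lemma 3.3(i), the resulting system has no nonzero admissible vector. By compactness, it has no nonzero $\delta$-admissible vector for small $\delta$. Thus $\sigma_i(\delta)=0$ for $i\notin\mathcal A$. Symmetrically, $\sigma_i^*(\delta)=0$ for $i\notin\mathcal A^*$ and small $\delta$. Every product in (2.1) then vanishes. □

**Lemma 3.5.** *For every $N\ge1$ we have $E_N(V)\ge\gamma(1/N)/15$, even for affine data.*

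*Proof.* Put $\delta=1/N$ and $\lambda=(1+\delta)^{-1/2}$. Assume $\gamma(\delta)>0$, and let $j$ attain the maximum in (2.1). Let $(\hat z,\hat w)$ and $(s,p)$ attain $\sigma_j(\delta)$ and $\sigma_j^*(\delta)$.

Choose linear maps $A_i,B_i$ of $K$, of least norm, with

$$A_i\hat z_i=\lambda\hat w_i,\qquad B_i^{\mathsf T}s_i=\lambda p_i.$$

Their norms are at most one. The numbers $\alpha=(1-\|A_j\|^2)^{1/2}$ and $\beta=(1-\|B_j\|^2)^{1/2}$ satisfy

$$\alpha\|\hat z_j\|=\lambda\sqrt{\sigma_j(\delta)},\qquad\beta\|s_j\|=\lambda\sqrt{\sigma_j^*(\delta)}.$$

Let $X=K^{2N}$, with components $x^0,\dots,x^{2N-1}$, and let $\Sigma x=(0,x^0,\dots,x^{2N-2})$. The maps $A_i,B_i$ act on $X$ componentwise. Define elements of $X$ by

$$(\tilde z_i^k,\tilde w_i^k)=\frac{\lambda^k}{\sqrt{2N}}(\hat z_i,\hat w_i),\qquad(\tilde s_i^k,\tilde p_i^k)=\frac{\lambda^{2N-1-k}}{\sqrt{2N}}(s_i,p_i).$$

Let $u$ be the part of $\tilde z_j$ in the components $k\ge N$. Let $v$ be the part of $\tilde s_j$ in the components $k<N$. Then

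$$\alpha\beta\|u\|\|v\|\ge\tfrac12\lambda^{4N}\gamma(\delta)\ge\frac{\gamma(\delta)}{2e^2}\ge\frac{\gamma(\delta)}{15}. \tag{3.5}$$

On $\mathcal M=X\times X$ define

$$T_i(x,y)=\Big(\tilde w_i+A_i\Sigma(x-\tilde z_i),\ \ B_i\Sigma y+\mathbf 1_{\{i=j\}}\,\alpha\beta\,\frac{\langle\tilde z_j-x,u\rangle}{\|u\|\|v\|}\,v\Big).$$

These affine maps are nonexpansive. For $i=j$, this follows from

$$(\|B_j\|\|y\|+\beta\alpha\|x\|)^2\le\|y\|^2+\alpha^2\|x\|^2.$$

The vectors $z_i=(\tilde z_i,0)$, $w_i=(\tilde w_i,0)$ form a solution of norm at most one.

Put $\mathcal M_0=\{0\}$ and $\mathcal M_{N+1}=\mathcal M$. For $1\le t\le N$ put

$$\mathcal M_t=\{(x,y):\ x^k=0\text{ for }k\ge t,\quad y^k=0\text{ for }k\ge N+t-1\}.$$

Since $\tilde w_i-A_i\Sigma\tilde z_i$ is supported in component $0$, we have $T_i\mathcal M_{t-1}\subset\mathcal M_t$.

Let $(z,w)\in V_{\mathcal M_N}$, and write $z_i=(x_i,y_i)$. Then $x_j\perp u$ and $y_i^{2N-1}=0$. The latter gives $\langle\tilde s_i,B_i\Sigma y_i\rangle=\langle\tilde p_i,y_i\rangle$. By the definition of $V^*$,

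$$\sum_i\langle(0,\tilde s_i),T_iz_i-w_i\rangle=\alpha\beta\|u\|\|v\|.$$

As $\|\tilde s\|\le1$, (3.5) shows that every point of $V_{\mathcal M_N}$ has residual at least $\gamma(\delta)/15$.

Now fix a method. We construct an isometry $U:\mathcal M\to H$ while it runs, and use the data $UT_iU^*$. Regard the output as the vectors named at time $N+1$. After the vectors of time $t$ have been named, define $U$ on $\mathcal M_t\ominus\mathcal M_{t-1}$, with image orthogonal to $U\mathcal M_{t-1}$ and to all vectors named so far.

For the completed $U$, the image under $U^*$ of a vector named at time $t$ lies in $\mathcal M_{t-1}$ and is already determined at that time. The answer lies in $U\mathcal M_t$ and is determined as well. So the construction is consistent. The output $\xi$ satisfies $U^*\xi\in V_{\mathcal M_N}$, and its residual is at least that of $U^*\xi$. □

### Proof of Theorem 3.1

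Let $\xi^*=(z^*,w^*)\in\Gamma$ with $\|\xi^*\|\le1$. The mapping $\mathbf T=(T,T)$ of $H^{2n}$ is nonexpansive for every weighted norm, and one evaluation costs two rounds.

The function $r$ is $\sqrt2$-Lipschitz on $H^n\times H^n$ and vanishes on the graph of $T$. Hence $P_{V_H}(z',Tz')$ has residual at most $\sqrt2D(\mathbf z,\mathbf T\mathbf z)$. It suffices to make the latter quantity small. For bounded $N$ we may simply return $0$.

For $a,M$ as in Lemma 3.2, inequality (3.3) with $\xi=0$ shows that $M\mathbf T$ is a $(1+\delta)^{-1/2}$-contraction for $\|\cdot\|_a$. Let $\hat{\mathbf z}$ be its fixed point. Taking $\mathbf w=\mathbf T\hat{\mathbf z}$ and $\xi=\xi^*$ gives

$$\delta\|\hat{\mathbf z}-\bar z^*\|_a^2+D(\hat{\mathbf z},\mathbf T\hat{\mathbf z})^2\le4n^2g^2. \tag{3.6}$$

**Step 1.** We prove (i). By Lemma 3.4, fix $\delta>0$ with $\gamma(\delta)=0$. Lemma 3.2 applies to every $g>0$, and we select $a,M$ semialgebraically in $g$. By Lemma 2.1, there is $b>0$ with $g^b\le a_i\le g^{-b}$ for small $g$. For $\mathbf z=(M\mathbf T)^k0$, (3.6) yields

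$$D(\mathbf z,\mathbf T\mathbf z)\le2ng+\sqrt2\|\mathbf z-\hat{\mathbf z}\|\le2ng+Cg^{-b}(1+\delta)^{-k/2}.$$

Take $g=e^{-ck}$ with $c$ small.

**Step 2.** We identify the exponent in (ii). An active index satisfies $\sigma_j(\delta)\ge c\delta$, so $c\delta\le\gamma(\delta)\le2$ on $(0,1]$. Lemma 2.1 and monotonicity give $\gamma(\delta)\asymp\delta^\theta$ with $\theta\in\mathbb Q\cap[0,1]$. Since $\gamma$ is continuous at $0$, we have $\theta=0$ exactly when $\mathcal S\cap\mathcal S^*\ne\emptyset$. In view of Lemma 3.5, only the upper bound remains.

Select $a,M$ semialgebraically in $\delta$, with $g=\gamma(\delta)$. For $\delta=2^{-l}$, $l\ge0$, denote the norm, matrix and fixed point by $\|\cdot\|_l$, $M_l$ and $\hat{\mathbf z}_l$. Put $F_l=M_l\mathbf T$.

Each weight is asymptotic to a multiple of a power of $\delta$. Hence consecutive norms differ by at most a constant factor $B\ge1$. Fix an integer $m$ with $2^{-m/2}B\le1/4$. Since $(1+2^{-l})^{2^l}\ge2$, a sequence of $m2^l$ steps of $F_l$ contracts by $2^{-m/2}$. With $\rho_l=2^{l(1/2-\theta)}$, (3.6) gives

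$$\|\hat{\mathbf z}_l-\bar z^*\|_l\le C\rho_l.$$

Fix $L\ge1$. The method consists of the next three stages.

**Step 3.** We first obtain a good starting point. Let $\mathbf u_0=0$ and $\mathbf u_l=F_l^{\,m2^l}\mathbf u_{l-1}$ for $1\le l\le L$. Then

$$\|\mathbf u_l-\bar z^*\|_l\le2^{-m/2}\|\mathbf u_{l-1}-\hat{\mathbf z}_l\|_l+C\rho_l\le\tfrac14\|\mathbf u_{l-1}-\bar z^*\|_{l-1}+2C\rho_l.$$

Since $\rho_{l-1}\le2\rho_l$, induction gives $\|\mathbf u_L-\bar z^*\|_L\le C\rho_L$.

**Step 4.** We next make one increment small. Apply $2^L$ steps of the iteration in Lemma 2.2 to $F_L$, starting at $\mathbf u_L$. Call the result $\mathbf v_0$, and put $\mathbf v_1=F_L\mathbf v_0$. Then

$$\|\mathbf v_0-\bar z^*\|_L\le C\rho_L,\qquad\|\mathbf v_1-\mathbf v_0\|_L\le C2^{-L}\rho_L.$$

By (3.3) with $\mathbf w=\mathbf T\mathbf v_0$ and $\xi=\xi^*$,

$$\begin{aligned}D(\mathbf v_1,\mathbf T\mathbf v_0)^2&\le\|\mathbf v_0-\bar z^*\|_L^2-\|\mathbf v_1-\bar z^*\|_L^2+C2^{-2L\theta}\\&\le2\|\mathbf v_0-\bar z^*\|_L\|\mathbf v_1-\mathbf v_0\|_L+C2^{-2L\theta}\le C2^{-2L\theta}.\end{aligned} \tag{3.7}$$

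**Step 5.** We finally pass back to the unweighted norm. Continue with

$$\mathbf v_{k+1}=\mathbf v_k+M_l(\mathbf T\mathbf v_k-\mathbf T\mathbf v_{k-1}),$$

using $l=L,L-1,\dots,0$ in turn, each for $m2^l$ steps. Put $D_k=D(\mathbf v_{k+1}-\mathbf v_k,\mathbf T\mathbf v_k-\mathbf T\mathbf v_{k-1})$. Inequality (3.3) with $\xi=0$ gives

$$(1+2^{-l})\|\mathbf v_{k+1}-\mathbf v_k\|_l^2+D_k^2\le\|\mathbf v_k-\mathbf v_{k-1}\|_l^2. \tag{3.8}$$

Let $\tau_l$ be the $\|\cdot\|_l$-norm of the last increment before level $l$ begins. Then $\tau_L\le C2^{-L/2-L\theta}$ and $\tau_{l-1}\le\tau_l/4$. By (3.8) and the Cauchy–Schwarz inequality, the $D_k$ of level $l$ sum to at most $(m2^l)^{1/2}\tau_l$. So the sum of all $D_k$ is at most $C2^{-L\theta}$.

Since $D$ is a seminorm, (3.7) gives $D(\mathbf v_{k+1},\mathbf T\mathbf v_k)\le C2^{-L\theta}$ at the last step. At that step we also have $\|\mathbf v_{k+1}-\mathbf v_k\|\le C\tau_0\le C2^{-L\theta}$. Hence

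$$D(\mathbf v_k,\mathbf T\mathbf v_k)\le C2^{-L\theta}.$$

The three stages use at most $C2^L$ rounds. Taking the largest $L$ allowed by $N$ proves (3.1). □

### Proof of Theorem 3.2

**Step 1.** We describe $\Gamma$ when $\mathcal S=\emptyset$. The difference of two solutions has nonnegative losses, so all its losses are zero. Each $T_j$ thus preserves the distance between the two arguments, and is therefore affine on the segment joining them. Hence the closed set $\Gamma$ is convex.

By Lemma 3.1, for each $\eta\in(0,1]$ there is $d\ge(1,\dots,1)$ with

$$\Phi_d^0\le\eta\|\cdot\|^2\quad\text{on }V_H. \tag{3.9}$$

We claim that $\xi_k\rightharpoonup\xi$ in $V_H$ and $r(\xi_k)\to0$ imply $\xi\in\Gamma$. Indeed,

$$\|(w_j-w_{k,j})-r_j(\xi)\|\le\|z_j-z_{k,j}\|+o(1).$$

Squaring and using weak convergence gives $\liminf_k\ell_j^0(\xi-\xi_k)\ge\|r_j(\xi)\|^2$. By (3.9), $\|r(\xi)\|^2\le\eta\sup_k\|\xi-\xi_k\|^2$. Letting $\eta\to0$ proves the claim.

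**Step 2.** We prove convergence of (3.2) when $\mathcal S=\emptyset$. For $\eta,d$ as in (3.9), put

$$\mu=\frac1{2\max_jd_j},\qquad\lambda=\mu d,\qquad\alpha=\mu\sqrt\eta.$$

Let $\eta_k$ run through $1,\frac12,\frac13,\dots$, repeating each value so often that $\sum\alpha_k=\infty$.

Let $\kappa<1$ be the Lipschitz constant of $f$, let $q=P_\Gamma f(q)$, and put $b_k=\|\xi_k-q\|$. Denote the projected point in (3.2) by $\zeta_k$. Before projection, each $w_j$ is replaced by a convex combination of $w_j$ and $T_jz_j$. The identity for the squared norm of a convex combination gives

$$\|\zeta_k-q\|^2\le b_k^2+\Phi^0_{\lambda_k}(\xi_k-q)-\frac{\mu_k}2\|r(\xi_k)\|^2\le(1+\alpha_k\sqrt{\eta_k})b_k^2-\frac{\mu_k}2\|r(\xi_k)\|^2.$$

Consequently

$$b_{k+1}\le\big(1-(1-\kappa-\sqrt{\eta_k})\alpha_k\big)b_k+\alpha_k\|f(q)-q\|,$$

so $\{\xi_k\}$ is bounded. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\alpha_k(f(q)-q)$, we also obtain

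$$b_{k+1}^2\le\big(1-(1-\kappa^2)\alpha_k\big)b_k^2+\alpha_kv_k,$$

where

$$v_k=\sqrt{\eta_k}\,b_k^2-\frac{\|r(\xi_k)\|^2}{4\sqrt{\eta_k}}+2\langle f(q)-q,\xi_{k+1}-q\rangle.$$

Suppose that $v_k\ge\varepsilon>0$ along a subsequence. Along it $r(\xi_k)\to0$, and hence $\xi_{k+1}-\xi_k\to0$. By Step 1, a further subsequence converges weakly to some $\xi\in\Gamma$. Then $\varepsilon\le2\langle f(q)-q,\xi-q\rangle\le0$, which is impossible. Lemma 2.3 now gives $\xi_k\to q$.

**Step 3.** We show that (a) implies (b). Let $\pi$ delete the coordinates in $\mathcal S$. By Lemma 3.3(i), $\pi V$ has no slack index. If $\Gamma\neq\emptyset$, Step 2 with $f=0$ produces a sequence converging strongly to a solution of $\pi V$. Lift it by a linear right inverse of $\pi$ to a convergent sequence $(z^k,w^k)$ in $V_H$. (If every index is slack, use the zero sequence.) Its limit satisfies the equations with $j\notin\mathcal S$.

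Again by Lemma 3.3(i), the elements of $U=V^{\mathcal S}$ vanish outside $\mathcal S$. Regard $U$ as a system with index set $\mathcal S$. By (a) and Lemma 3.3(ii), $U^*$ has no nonzero admissible vector. Lemma 3.1 gives $d>0$ with $\|s\|_d<\|p\|_d$ on $U^*\setminus\{0\}$.

Thus $U^*$ is the graph of a strict linear contraction $p\mapsto s$ defined on a subspace. Extend it by zero on the $d$-orthogonal complement, and call the resulting matrix $M^{\mathsf T}$. Then $U\supset\{z=Mw\}$, and $M$ is a strict contraction for $\|\cdot\|_{1/d}$. Hence

$$u_{k+1}=T_{\mathcal S}(z^k_{\mathcal S}+Mu_k)-w^k_{\mathcal S},\qquad u_0=0,$$

converges strongly. The points $(z^k,w^k)+(Mu_k,u_k)$ lie in $V_H$ and converge strongly to a solution. This proves (b), and (b) clearly implies (c).

**Step 4.** We show that (c) implies (a). Suppose that $j\in\mathcal S\cap\mathcal A^*$. Choose admissible vectors $(\hat z,\hat w)$ of $V$ and $(s,p)$ of $V^*$ with $\|\hat w_j\|<\|\hat z_j\|=1=\|s_j\|$. Define $A_i,B_i$ and $\alpha>0$ as in Lemma 3.5, with $\lambda=1$.

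Identify $H$ with $(K\otimes\ell^2)\oplus K$. For a 1-Lipschitz function $h:\ell^2\to[0,\infty)$, define

$$T_i(x,y)=\big((A_i\otimes I)x,\ B_iy\big)\qquad(i\ne j),$$

$$T_j(x,y)=\Big((A_j\otimes I)x,\ \sqrt{\langle p_j,y\rangle^2+\alpha^2h\big((\hat z_j^{\mathsf T}\otimes I)x\big)^2}\;s_j\Big).$$

These mappings are nonexpansive. If $h(u)=0$, then $z_i=(\hat z_i\otimes u,0)$, $w_i=(\hat w_i\otimes u,0)$ is a solution. Conversely, given a solution, pair its $i$th equation with $(0,s_i)$ and sum over $i$. This shows that the square root equals $\langle p_j,y_j\rangle$, so $h$ has a zero.

Index an orthonormal basis $e_t$ of $\ell^2$ by the finite sequences $t$ of natural numbers. Put $u_t=\sum_{t'\preceq t}2^{-|t'|}e_{t'}$, the sum being over the initial segments of $t$. For a nonempty tree $\tau$, let

$$h_\tau(u)=\inf_{t\in\tau}\big(\|u-u_t\|+2^{-|t|}\big).$$

This function is 1-Lipschitz in $u$ and jointly Borel in $(\tau,u)$.

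An infinite branch of $\tau$ gives a zero of $h_\tau$. Conversely, a zero gives $t_k\in\tau$ such that $|t_k|\to\infty$ and $u_{t_k}$ converges. Distinct initial segments of length $m$ force distance at least $2^{-m}$. So the initial segments of the $t_k$ stabilize and form a branch.

Thus the data built from $h_\tau$ have a solution exactly when $\tau$ has an infinite branch. The iterates of a Borel method are Borel functions of $\tau$. Weak convergence amounts to boundedness and convergence of all coordinates, and the limit is Borel in $\tau$. Therefore the set of $\tau$ for which the iterates converge weakly to a solution is Borel. Under (c), this contradicts Lemma 2.4. □

**Corollary 3.1.** *Suppose that every index is active, and that $\Phi_d^0\le0$ on $V$ for some $d>0$. Then $\mathcal S=\emptyset$ and $\dim V\le n$. Moreover, $E_N\asymp N^{-1}$ if $\dim V=n$, and $E_N\asymp N^{-1/2}$ if $\dim V<n$.*

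*Proof.* On $V_K$ we have $\Phi_d^\delta(\xi)\le\delta\|z\|_d^2$. Hence $\sigma_j(\delta)\asymp\delta$ for all $j$, and $\mathcal S=\emptyset$. By Lemma 3.4, case (ii) of Theorem 3.1 applies. Also, $w$ determines $z$ on $V$, so $\dim V\le n$.

If $\dim V<n$, then $V^*$ contains some $(s,0)\neq0$. Thus $\mathcal S^*\ne\emptyset$ and $\theta=1/2$. If $\dim V=n$, then $V=\{z=Mw\}$ with $M$ nonexpansive for $\|\cdot\|_d$. Transposition gives $\Phi^0_{1/d}\le0$ on $V^*$. So $\sigma_j^*(\delta)\le C\delta$ and $\theta=1$. □

**Remark 3.1.** By (2.1), a system and its adjoint have the same exponent. If $V$ has rational equations, then $\theta$ is computable. Indeed, by Lemma 2.1 we can decide which case of Theorem 3.1 holds, and then test $\gamma(\delta)\asymp\delta^\theta$ for one rational number after another.

## 4. Applications

Fix $m\ge2$, $k\ge0$ and $\nu_i,\alpha_i>0$. Consider

$$x_{i+1}=J_i(x_i-\nu_iA_ix_i)\quad(i\in\mathbb Z/m\mathbb Z),\qquad x_1=S_lx_1\quad(1\le l\le k), \tag{4.1}$$

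where $J_i$ is firmly nonexpansive, $A_i$ is $\alpha_i$-ism and $S_l$ is nonexpansive. Put $c_i=\nu_i/\alpha_i$, and introduce an unknown $u_i$ for $\nu_iA_ix_i$. The nonexpansive mappings $I-2\alpha_iA_i$, $2J_i-I$ and $S_l$ have the argument–value pairs

$$(x_i,\ x_i-2u_i/c_i),\qquad(x_i-u_i,\ 2x_{i+1}-x_i+u_i),\qquad(x_1,\ x_1).$$

These pairs parametrize a system $V$ with $n=2m+k$ and $\dim V=2m$.

**Theorem 4.1.** *Let the mappings in (4.1) range independently over the stated classes. Suppose that*

$$\sum_i(2-c_i)t_i^2\ge0\quad\text{for all real }t_i\text{ with }\sum_it_i=0. \tag{4.2}$$

*Then (3.2) converges strongly whenever a solution exists. Moreover, $E_N\asymp N^{-1}$ for $k=0$, and $E_N\asymp N^{-1/2}$ for $k\ge1$.*

*If (4.2) fails, then $\inf_NE_N>0$, and no Borel method converges weakly to a solution for all solvable data.*

*Proof.* Multiply the losses of the first two kinds of pairs by $c_i/4$ and $1/4$, respectively. They become

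$$u_ix_i-u_i^2/c_i,\qquad x_{i+1}(x_i-x_{i+1}-u_i). \tag{4.3}$$

The remaining losses vanish identically. With $t_i=x_i-x_{i+1}$, the sum of the forms (4.3) is

$$-\sum_i\Big[\frac1{c_i}\Big(u_i-\frac{c_it_i}2\Big)^2+\frac{2-c_i}4\,t_i^2\Big].$$

It is nonpositive on $V$ exactly when (4.2) holds. The vector $x_i=1$, $u_i=0$ shows that every index is active. Corollary 3.1 and Theorem 3.2 give the first assertions.

Suppose that (4.2) fails. We claim that some $\xi\in V_K$ makes all forms (4.3) positive. Otherwise, separation gives a nonpositive combination of them with coefficients $a_i,b_i\ge0$, not all zero. It vanishes at $x_i=1$, $u_i=0$, so its derivative vanishes there:

$$\sum_i\big[(a_i-b_i)u_i+b_i(x_i-x_{i+1})\big]\equiv0.$$

All coefficients are then equal, which implies (4.2). This proves the claim, so the first $2m$ indices are slack.

It remains to find one of these indices in $\mathcal S^*$. We may take $k=0$, because admissible vectors of the adjoint extend by zeros. Suppose that $\mathcal S^*=\emptyset$. For every $\eta\in(0,1)$, Lemma 3.1 gives $d\ge(1,\dots,1)$ with

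$$\|s\|_d^2\le\frac{1+\eta}{1-\eta}\|p\|_d^2\quad\text{on }V^*.$$

As $\dim V^*=n$, transposition gives $\|z\|_{1/d}^2\le\frac{1+\eta}{1-\eta}\|w\|_{1/d}^2$ on $V_K$. But the vector in the claim satisfies $\|w_i\|\le\kappa\|z_i\|$ for all $i$, with a fixed $\kappa<1$. This is a contradiction for small $\eta$. Hence $\mathcal S\cap\mathcal S^*\neq\emptyset$, and both main theorems apply. □

**Remark 4.1.** Problem (1.1)–(1.2) is the case $m=k=2$, $J_i=P_\Omega$, $S_1=Q_r$, $S_2=WP_\Omega$. A nonexpansive mapping given only on $\Omega$ is extended by composition with $P_\Omega$. Condition (4.2) becomes $\nu/\alpha+\mu/\beta\le4$, which contains the range of [23]. Under it, we obtain strong convergence and residual $O(N^{-1/2})$ for solvable problems, counting an evaluation of $Q_r$ or $W$ as one call. The negative part of Theorem 4.1 is asserted for general $J_i$ only.

## 5. Test Examples

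The values in this section are obtained by exact calculation. The first example illustrates the criteria, and the second determines all possible exponents.

**Example 5.1.** Table 5.1 lists five systems. The middle columns give orders as $\delta\to0$, which are read off from Definition 2.3. In the last three rows, $V$ and $V^*$ are, respectively:

- $z_1=z_2=w_1=w_2$ and $s_1+s_2=p_1+p_2$;
- $z_1=w_1=z_2-w_2$ and $s_2=p_2=s_1-p_1$;
- $z_1=z_2$, $w_1=w_2$ and $s_1=-s_2$, $p_1=-p_2$.

Table 5.1: Optimal rates and existence of convergent Borel methods.

| Problem | $(\sigma_j)$ | $(\sigma_j^*)$ | $E_N$ | Convergent method |
|---|---|---|---|---|
| $x=\kappa Tx$, $0<\kappa<1$ | $0$ | $0$ | $O(e^{-cN})$ | yes |
| $x=Tx$ | $\delta$ | $\delta$ | $\asymp N^{-1}$ | yes |
| $x=T_1x=T_2x$ | $(\delta,\delta)$ | $(1,1)$ | $\asymp N^{-1/2}$ | yes |
| $x-T_2x$ is fixed by $T_1$ | $(\delta,1)$ | $(1,\delta)$ | $\asymp N^{-1/2}$ | no |
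| $T_1x=T_2x$ | $(1,1)$ | $(1,1)$ | $\asymp1$ | no |

The first two rows are known. In the fourth row the residual can be made small at a polynomial rate, although no Borel method always converges to a solution.

**Example 5.2.** Let $a=l/m$ with integers $1\le l<m$. We construct systems with exponents $a/2$ and $(1+a)/2$. Together with Table 5.1, this shows that every rational number in $[0,1]$ occurs.

*A common first part.* In the variables $x=(y,x_0,\dots,x_m)$, list the argument–value pairs

$$(y,\ y\pm x_m),\qquad(x_{k-1}+x_{k+1},\ x_{k-1}-x_{k+1}\pm2x_k)\quad(1\le k<m).$$

List each pair of the second kind once more, with its entries interchanged. Let $\mathsf Zx$ and $\mathsf Wx$ be the tuples of first and second entries. The map $\mathsf W$ is injective.

For any tuple $w$, let $\mathsf Wx$ be its orthogonal projection onto the range of $\mathsf W$, and put $Mw=\mathsf Zx$ and $v(w)=x_l$. Then

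$$\|w\|^2-\|Mw\|^2=\|w-\mathsf Wx\|^2+2\|x_m\|^2. \tag{5.1}$$

We need one estimate for $K$-valued tuples. Let $\varepsilon>0$, $\|w\|\le1$ and $\|w\|^2-\|Mw\|^2\le\varepsilon^2$. Suppose that either $\|w_i\|\le\|(Mw)_i\|+\varepsilon$ for all $i$, or $\|(Mw)_i\|\le\|w_i\|+\varepsilon$ for all $i$. Then

$$\|v(w)\|\le C\varepsilon^a. \tag{5.2}$$

To prove this, we may assume $\varepsilon\le1$. By (5.1) and the presence of the interchanged pairs, either hypothesis gives

$$\|x_{k-1}-x_{k+1}\pm2x_k\|\le\|x_{k-1}+x_{k+1}\|+2\varepsilon.$$

Put $b_k=\|x_k\|+\varepsilon$. Squaring and averaging over the sign yields $\|x_k\|^2\le b_{k-1}b_{k+1}$, and so $b_k\le2\sqrt{b_{k-1}b_{k+1}}$. Thus $\log b_k+k^2\log2$ is convex in $k$. Since $b_0\le C$ and $b_m\le2\varepsilon$, (5.2) follows.

Consider a $\delta$-admissible vector of $\{z=Mw\}$ in the unit ball. Its losses sum to at most $\delta$, and (5.2) with $\varepsilon=\sqrt\delta$ gives $\|v(w)\|^2\le C\delta^a$.

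This order is attained. Take orthonormal $h_0,h_1,h_2$, and put

$$y=h_2,\qquad x_k=\delta^{k/(2m)}h_{k\bmod2}.$$

The pairs of the first kind have zero $\delta$-loss, and the other pairs have entries of equal norm. So $(\mathsf Zx,\mathsf Wx)$ is $\delta$-admissible and bounded, and $\|x_l\|^2=\delta^a$.

*The exponent $a/2$.* Add to $\{z=Mw\}$ one index, with pair $(v(w),0)$. For this index $\sigma(\delta)\asymp\delta^a$. It is slack for the adjoint, since its value is identically zero. All other indices have $\sigma_i(\delta)\le\delta$. Hence $\theta=a/2$.

*The exponent $(1+a)/2$.* Add instead two indices, with free values $w_+,w_-$ and arguments

$$z_\pm=\tfrac12(w_++w_-)\pm v(w).$$

On $\delta$-admissible vectors in the unit ball, their losses sum to at most $C(\delta+\|v(w)\|^2)$. The choice $w_\pm=0$ then shows that $\sigma_\pm(\delta)\asymp\delta^a$.

Write $v(w)=\sum_ig_iw_i$ and $\rho=p_+-p_-$. The adjoint system is

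$$s=M^{\mathsf T}p+g\rho,\qquad s_\pm=\tfrac12(p_++p_-).$$

Take a $\delta$-admissible vector of it in the unit ball. The two new losses sum to $2\delta\|s_+\|^2-\frac12\|\rho\|^2$. Thus $\|\rho\|\le2\sqrt\delta$. Also $\sigma_\pm^*(\delta)\asymp\delta$, the lower bound coming from $p=0$, $p_+=p_-$.

For the old indices, put $w=M^{\mathsf T}p$. Expanding $\|s\|^2$ gives

$$\big[(1+\delta)\|s\|^2-\|p\|^2\big]+\|p-Mw\|^2+\big[\|w\|^2-\|Mw\|^2\big]=(1+\delta)\|s\|^2-\|w\|^2\le\varepsilon^2,$$

where $\varepsilon^2=C(\delta+\sqrt\delta\,\|v(w)\|)$ and $C\ge1$. All three terms on the left are nonnegative. Consequently

$$\|(Mw)_i\|\le\|p_i\|+\varepsilon\le\|w_i\|+C\varepsilon.$$

By (5.2), $\varepsilon^2\le C(\delta+\sqrt\delta\,\varepsilon^a)$. Hence $\varepsilon^2\le C\delta^{1/(2-a)}\le C\delta^a$.

The old indices therefore satisfy $\sigma_i\sigma_i^*\le C\delta^{1+a}$, while $\sigma_\pm\sigma_\pm^*\asymp\delta^{1+a}$. This gives $\theta=(1+a)/2$.

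## 6. Conclusions

For finite systems of unrelated nonexpansive mappings with scalar linear coupling, three intersections govern what deterministic methods can guarantee in a separable infinite-dimensional Hilbert space. The optimal residual tends to zero exactly when $\mathcal S\cap\mathcal S^*=\emptyset$. A convergent Borel method exists exactly when $\mathcal S\cap\mathcal A^*=\emptyset$. The residual decays at least geometrically exactly when $\mathcal A\cap\mathcal A^*=\emptyset$, and in all other cases its order is $\gamma(1/N)$.

We have not treated randomized methods or the dependence of the constants on the system. Nor have we classified the improvements that are possible when mappings are repeated or are known to be projections or gradients.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Adv. Neural Inf. Process. Syst.* **31** (2018).

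[2] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.* **67** (2007), 2350–2360.

[3] P. Apkarian and P. Gahinet, A convex characterization of gain-scheduled $H_\infty$ controllers, *IEEE Trans. Automat. Control* **40** (1995), 853–864.

[4] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.

[6] L.C. Ceng, C. Wang and J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.* **67** (2008), 375–390.

[7] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* **6** (2005), 117–136.

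[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[9] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[10] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[11] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[12] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* **26** (2016), 57–95.

[13] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* **15** (2021), 405–418.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

[15] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.

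[16] A. Packard, Gain scheduling via linear fractional transformations, *Systems Control Lett.* **22** (1994), 79–92.

[17] J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. Mach. Learn. Res.* **162** (2022).

[18] E.K. Ryu, A.B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.* **30** (2020), 2251–2271.

[19] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27** (2017), 640–660.

[20] C. Scherer and C. Ebenbauer, Convex synthesis of accelerated gradient algorithms, *SIAM J. Control Optim.* **59** (2021), 4615–4645.

[21] K. Shimoji and W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.* **5** (2001), 387–404.

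[22] M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.

[23] M. Yazdi and S. Hashemi Sababe, A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems, *J. Comput. Math.* **41** (2023), 153–172.

[24] T. Yoon, J. Kim, J.J. Suh and E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, *Proc. Mach. Learn. Res.* **235** (2024).

[25] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.

[26] Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, preprint, arXiv:2612.42517.
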